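# Masked Diffusion Losses Can Keep the Order Secret, but the Standard One Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

A Masked Diffusion Model (MDM) with one noise schedule per position decodes in a random, generally non-uniform order, and its loss is an average of autoregressive losses over that order. Training optimizes only the loss, which raises a converse question: does the loss determine the distribution of the order? We show that in general it does not. For sequences of length $L$, two schedules with rates within $1\pm\varepsilon$ of linear can have the same loss on every time-independent network, while their order distributions are at total variation distance at least $1-2e^{-c\varepsilon^4L}$. The standard MDM loss, in contrast, is rigid. Every schedule with this loss decodes in an order within $O(1/L)$ of uniform, and this rate is optimal. More generally, if the losses agree only on networks whose predictions each read fewer than $m$ other positions, the largest possible distance is $\Theta(\min\{1,L/m^2\})$.

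## 1 Introduction

MDMs generate discrete data by filling in masked positions (Sahoo et al., 2024; Shi et al., 2024). When all positions share a schedule, the objective is that of an autoregressive model with a uniformly random order (Zheng et al., 2025; Ou et al., 2025). Trained networks are sensitive to the order (Kim et al., 2025), so there is reason to learn it. Garg, Kohli and Sarawagi (2025) do this by giving each position its own schedule. They prove that the loss is then an expectation of autoregressive losses over the order induced by the schedule.

A schedule therefore produces two objects: a loss, used in training, and an order distribution, used in sampling. For the polynomial schedules in their experiments, the first determines the second. Later work considers more general schedules (Hong et al., 2026; Arriola and Kuleshov, 2026), where this is no longer clear. A dimension count shows that some information is lost (Appendix A), but does not say whether a sample could reveal the difference. We ask: *if two multivariate schedules define the same loss, how different can their decoding orders be?*

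**Our Contributions.** We construct nearly linear schedules with equal losses and almost mutually singular order distributions (Proposition 3.2). We prove that this cannot happen at the standard loss, and determine the largest distance from the uniform order up to absolute constants (Proposition 3.3). The main step shows that such a schedule stays close to a univariate one, even after summing the deviations over all positions (Proposition 3.4). Section 4 describes the extremal schedules.

## 2 Background

Write $F_\ell(t)=1-\alpha_{t,\ell}$ for the probability that position $\ell\in[L]$ is masked at time $t$. A *schedule* is a tuple $F=(F_1,\dots,F_L)$ of continuous nondecreasing functions on $[0,1]$ with $F_\ell(0)=0$ and $F_\ell(1)=1$.

The masking times $T_\ell$ are independent, with distribution functions $F_\ell$. Let $P_F$ be the law of the permutation $\pi$ with $T_{\pi(1)}<\dots<T_{\pi(L)}$. Decoding traverses $\pi$ backwards. Every univariate schedule gives the uniform law $U$.

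Networks are time-independent throughout, and the vocabulary has at least two tokens. Fix a sequence $\mathbf x$. Let $c_\ell(M)$ be the negative log-probability that the network assigns to $\mathbf x^\ell$ when the masked set is $M\cup\{\ell\}$. The loss of Garg et al. is

$$
\mathcal L_F=\sum_{\ell}\int_0^1\mathbb E\,c_\ell\big(\{j\ne\ell:T_j\le t\}\big)\,dF_\ell(t). \tag{1}
$$

All univariate schedules give the same loss, which we call the *standard loss*.

Below, $c$ and $C$ are positive absolute constants that may change from line to line, and $(n)_k=n(n-1)\cdots(n-k+1)$.

## 3 Identifiability of the Decoding Order from the Loss

### 3.1 Reframing Equality of Losses as Fairness

For $\ell\notin S$, the probability that $\ell$ is decoded before every position of $S$ is

$$
W_F(S,\ell)=\int_0^1\prod_{j\in S}F_j\,dF_\ell .
$$

Say that a network has *span* $m$ if its prediction at each position depends only on a fixed set of fewer than $m$ other positions. Every network has span $L$.

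**Proposition 3.1.** *Two schedules have the same loss on all networks of span $m$ if and only if their values $W(S,\ell)$ agree whenever $|S|<m$.*

Call $F$ **$m$-fair** if it has the standard loss on all networks of span $m$. Equivalently, in every set of at most $m$ positions, each is equally likely to be decoded first.

For the polynomial schedule $F_\ell=t^{w_\ell}$ we have $W_F(\{j\},\ell)=w_\ell/(w_j+w_\ell)$. Within this family, the loss fixes the exponents up to scale, and hence fixes $P_F$.

### 3.2 Equal Losses with Different Orders

**Proposition 3.2.** *For every $L$ and $0<\varepsilon\le 1/2$, there are smooth schedules $F^+$ and $F^-$, with all derivatives $(F^\pm_\ell)'$ in $[1-\varepsilon,1+\varepsilon]$, that have the same loss on every network and satisfy*

$$
\mathrm{TV}(P_{F^+},P_{F^-})\ge 1-2e^{-c\varepsilon^4L}.
$$

Once $\varepsilon\gg L^{-1/4}$, a single decoding order distinguishes the two schedules with high probability. No value of the loss distinguishes them.

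### 3.3 Rigidity of the Standard Loss

**Proposition 3.3 (main result).** *For $L\ge4$ and $1\le m\le L$,*

$$
c\min\Big\{1,\frac L{m^2}\Big\}\ \le\ \sup_{F\ m\text{-fair}}\mathrm{TV}(P_F,U)\ \le\ C\min\Big\{1,\frac L{m^2}\Big\}.
$$

*In particular, among schedules with the standard loss, the largest distance from the uniform order is $\Theta(1/L)$.*

Thus fairness forces the whole order to be asymptotically uniform exactly when $m/\sqrt L\to\infty$. No smoothness is assumed.

Independence of the masking times is essential. Some order distributions have the standard loss but are supported on at most $4^L$ of the $L!$ orders (Broder et al., 2000).

The upper bound rests on a geometric fact. Let $\bar F=\frac1L\sum_jF_j$.

**Proposition 3.4.** *If $F$ is $m$-fair and $\sqrt L\le m\le L$, then $\sum_{j}|F_j(t)-\bar F(t)|\le C/m$ for every $t$.*

A single position can deviate by order $1/m$. The proposition says that all $L$ positions together can do no more.

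**Corollary 3.5.** *For any network, decoding one token at a time with an $m$-fair schedule generates a distribution within $CL/m^2$, in total variation, of the one generated by the linear schedule. For the schedules of Proposition 3.2, some network over $L$ tokens generates distributions at distance at least $1-2e^{-c\varepsilon^4L}$.*

## 4 Constructions

Both constructions add small bumps with disjoint supports to the linear schedule. The loss is a single integral over time, so disjoint bumps contribute additively. Order probabilities are iterated integrals, in which nearby bumps interact.

Fix a smooth even probability density $\beta$ supported in $(-\frac1{10},\frac1{10})$, and put

$$
\phi(x)=\beta(x)-2\beta(x-1)+\beta(x-2).
$$

Divide $[0,1]$ into $N$ equal cells. Set $h=1/(4N)$ and $\lambda=\varepsilon/\|\phi'\|_\infty$. For $0\le k<N$ and $0\le z\le\frac34$, define

$$
\phi_{k,z}(t)=\lambda h\,\phi\big(t/h-4k-\tfrac12-z\big).
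$$

This bump is supported inside cell $k$ and has slope at most $\varepsilon$ in absolute value.

**Algorithm 1: An $m$-fair schedule with a non-uniform order**

1. Take $\varepsilon=1/2$, and let $N$ be a large even constant multiple of $m$.
2. Define $a_k$ by $\sum_ka_kz^k=2^{-m}(1-z)^m\sum_{j=0}^{N-m-1}(-z)^j$.
3. Set $u_1=\sum_ka_k\phi_{k,0}$ and $u_2=\sum_ka_k\phi_{k,1/2}$.
4. Return $F_1=t\pm u_1$, $F_2=t\pm u_2$, and $F_j=t$ for $j\ge3$.

All four choices of signs give $m$-fair schedules. These schedules supply the lower bound in Proposition 3.3.

For Proposition 3.2, choose signs $\chi_j\in\{\pm1\}$ with $|\sum_j\chi_j|\le1$, and put

$$
F_j^\pm=t+\chi_ju^\pm,\qquad u^\pm=\sum_k\big(\xi_k\phi_{k,0}+\phi_{k,\,1/2\pm\xi_k/4}\big). \tag{2}
$$

The vector $\xi\in[-1,1]^N$ is chosen in Appendix B.5 to make the losses equal.

## 5 Discussion and Future Work

An MDM loss can be an average over two very different order distributions, even when both come from nearly linear schedules. With free-form schedules, a sampler should therefore be specified by its schedule and not only by its objective. At the standard loss, the ambiguity is only $O(1/L)$.

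Our results concern exact equality of losses, and the constants are not optimized. The network in Corollary 3.5 is a worst case, and we have not measured the effect for trained networks. We do not know whether $L^{-1/4}$ is the threshold in Proposition 3.2. It is also open whether polynomial schedules with bounded ratios of exponents are rigid among all schedules.

# Appendix

## A Related Work

Garg et al. (2025) pass from a schedule to its order distribution and loss. Hong et al. (2026) and Arriola and Kuleshov (2026) use position-dependent schedules to express and design generation orders. We study what can be recovered in the opposite direction.

The closest mathematical work concerns rankings of independent variables. Turvey (2026), proving a conjecture of Babson et al. (2024), shows that their laws form a set of dimension $\sum_{k\ge2}\binom Lk(k-1)!$. The numbers $W_F(S,\ell)$ have at most $\sum_{k\ge2}\binom Lk(k-1)$ degrees of freedom. Exact identification therefore fails for $L\ge4$, but this count gives no bound on distances. Gavenčiak et al. (2026) study how many faces dice need for their ranking to be exactly or nearly uniform. We instead ask when fair winning probabilities force a nearly uniform ranking.

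Proposition 3.1 translates the loss into the choice probabilities of a random utility model (Falmagne, 1978). Without independence, non-identification from these is well known (see Turansick, 2022). Likewise, $m$-fairness of $P_F$ is the restricted min-wise independence of Broder et al. (2000). To our knowledge, it was not previously known that even full min-wise independence forces asymptotic uniformity when the keys are independent.

The proofs adapt several classical ideas:

- Lemma B.1 follows the pattern of the Chebyshev–Markov–Stieltjes inequalities, combined with Walsh's polarization of polynomials.
- Lemma B.2 is a localized Khintchine inequality for multiplicative systems.
- Appendix B.3 uses iterated integrals (Chen, 1957) and the subdivision argument of rough path theory (Lyons, 1998).
- The cancellations in Section 4 are of Prouhet–Tarry–Escott type.

## B Proofs

### B.1 Proof of Proposition 3.1 and Corollary 3.5

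By Möbius inversion, write $c_\ell(M)=\sum_{S\subseteq M}\hat c_\ell(S)$. Then (1) becomes

$$
\mathcal L_F=\sum_{\ell,S}\hat c_\ell(S)W_F(S,\ell).
$$

For a network of span $m$, only sets with $|S|<m$ occur. Conversely, take $c_\ell(M)=1+\mathbf 1\{S\subseteq M\}$ and $c_j\equiv1$ for $j\ne\ell$. This network has loss $L+W_F(S,\ell)$, which proves the proposition.

For the corollary, the generated distribution is the image of $P_F$ under a Markov kernel determined by the network. Kernels contract total variation, so Proposition 3.3 gives the first claim.

For the second claim, let the network output the number of currently unmasked positions. Its sample then records the order. Networks with strictly positive outputs approximate this one arbitrarily well. ∎

### B.2 Proof of Proposition 3.4

Here and in B.3, assume that $\sqrt L\le m\le L$ and that $L$ exceeds an absolute constant. The upper bounds are trivial otherwise.

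Each $F_j$ is constant on any interval where $\bar F$ is constant. We may therefore reparametrize time so that $\bar F(t)=t$, without changing $W_F$ or $P_F$. Put $u_j=F_j-t$, and let $\|\cdot\|$ denote the entrywise $\ell^1$ norm. Then

$$
\sum_ju_j=0,\qquad u(0)=u(1)=0,\qquad \sum_jdF_j=L\,dt,\qquad \|u'\|\le2L .
$$

Fairness says that every multi-affine polynomial $p(z)$ of degree less than $m$ that does not involve $z_i$ satisfies

$$
\int_0^1p(F(t))\,dF_i(t)=\int_0^1p(t,\dots,t)\,dt. \tag{3}
$$

**Localized polynomials.** Call a smooth real function $f$ *admissible* if $|f^{(k)}(x)|\le C_f(1+|x|)^{-22}$ uniformly in $k\ge0$. This holds if $\hat f$ is smooth and supported in $[-\frac12,\frac12]$, by 22 integrations by parts in the inversion formula. Fix two admissible functions:

- an even function $\kappa$ of this kind with $\int\kappa=1$;
- the convolution $f_+$ of $(1+|x|)^{-22}$ with a nonzero nonnegative function of this kind, so that $f_+(x)\ge c(1+|x|)^{-22}$.

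For $s\in[0,1]$ and $1\le\nu\le m/100$, put

$$
\rho(t)=(1+\nu|t-s|)^{-22}.
$$

Let $q$ be the Taylor polynomial at $0$, of degree $d=\lfloor m/4\rfloor$, of $f(\nu(t-s))$. For $k\le d$, their $k$th derivatives differ on $[0,1]$ by at most

$$
\frac{C\nu^{d+1}}{(d+1-k)!}\le C(2\nu)^k2^{-d-1}e^{2\nu}\le C(2\nu)^ke^{-m/10}.
$$

Hence, on $[0,1]$,

$$
|q^{(k)}|\le C(2\nu)^k\rho\ \text{ for all }k,\qquad\text{and}\qquad q\ge c\rho\ \text{ if }f=f_+. \tag{4}
$$

**Polarization.** Let $B\subseteq[L]$ with $|B|\ge L/3$, and let $\psi$ be a polynomial of degree at most $|B|$. Write $\psi^B$ for the symmetric multi-affine polynomial in $(z_j)_{j\in B}$ whose restriction to the diagonal is $\psi$. With $e_k$ the elementary symmetric polynomials,

$$
\psi^B(F(t))=\sum_{k=0}^{|B|}\frac{\psi^{(k)}(t)}{(|B|)_k}\,e_k(u_B(t)),\qquad (|B|)_k\ge(L/9)^k. \tag{5}
$$

Put $\sigma_B=|\sum_{j\in B}u_j|+\|u_B\|_2$. For complex $z$ we have $|1+zu_j|^2\le\exp(2u_j\operatorname{Re}z+|z|^2u_j^2)$. Cauchy's estimate for $\prod_{j\in B}(1+zu_j)$ on $|z|=1/\sigma_B$ then gives $|e_k(u_B)|\le 3\sigma_B^k$.

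Summing the resulting geometric series in (5), we find an absolute $c_0>0$ such that, for $f=f_+$,

$$
\nu\sup\sigma_B\le c_0L\quad\Longrightarrow\quad c\rho\le q^B(F)\le C\rho. \tag{6}
$$

**Lemma B.1.** *There is an absolute $C_0\ge1$ such that $|u_i|\le C_0/m$ for every $i$.*

*Proof.* Take $f=f_+$ and $B=[L]\setminus\{i\}$. Suppose first that $\nu\sup\sigma_B\le c_0L$. By (3) and (6), $\int\rho\,dF_i\le C/\nu$ for every centre $s$. It follows that

$$
|u_i(t)-u_i(s)|\le C(1+\nu|t-s|)/\nu .
$$

Let $Q(t)=\nu\int_t^1q$. The same geometric series gives $|Q^B(F)-Q|\le C\rho$. By (3),

$$
\Big|\nu\int qu_i\,dt\Big|=\Big|\int Q\,du_i\Big|\le C\int\rho\,dF_i\le C/\nu .
$$

Since $\nu\int_0^1q\ge c$, these two displays imply $|u_i(s)|\le C/\nu$.

Now $\sigma_B\le2\sqrt L\max_j|u_j|$. The trivial bound $|u_j|\le1$ allows $\nu=c\sqrt L$, which gives $|u_j|\le C/\sqrt L$ for all $j$. Then $\sigma_B\le C$, which allows $\nu=cm$ and proves the lemma. ∎

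We now have $\sigma_B\le2C_0L/m$ for every $B$. From here on, fix $\nu=cm$, with $c$ small enough that (6) holds whenever $|B|\ge L/3$.

**Lemma B.2.** *Let $B\subseteq A\subseteq[L]$, and put $v_j=F_j-|A|^{-1}\sum_{i\in A}F_i$ for $j\in A$. For every centre $s$,*

$$
\int\rho\Big(\sum_{j\in B}v_j\Big)^{20}dt\le C\int\rho\,\|v\|_2^{20}\,dt .
$$

*Proof.* Take at most $L/4$ disjoint ordered pairs $(a,b)$ in $A$. Let $y$ be the vector of differences $F_a-F_b$, so that $\|y\|_2^2\le2\|v\|_2^2$.

Suppose that $i$ belongs to no pair. Let $B'$ consist of the other positions in $[L]$ that belong to no pair, and take $f=f_+$. The polynomial $e_{20}((z_a-z_b)_{(a,b)})\,q^{B'}(z)$ is multi-affine, has degree less than $m$, and vanishes on the diagonal. By (3),

$$
\int e_{20}(y)\,q^{B'}(F)\,dF_i=0 .
$$

Newton's identities, the bound $|\sum_k y_k^r|\le\|y\|_2^r$ for $r\ge2$, and Young's inequality give

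$$
20!\,e_{20}(y)\ge\tfrac12\Big(\sum_ky_k\Big)^{20}-C\|y\|_2^{20}.
$$

Together with (6), this yields

$$
\int\rho\Big(\sum_k y_k\Big)^{20}dF_i\le C\int\rho\,\|v\|_2^{20}\,dF_i .
$$

If $i$ does belong to a pair, deleting that pair changes $\sum_k y_k$ by at most $\sqrt2\|v\|_2$. So the inequality holds for every $i$. Averaging over $i$ replaces $dF_i$ by $dt$.

Finally, identify $A$ with a cyclic group. Then $\sum_{j\in B}v_j$ is the average over shifts $r$ of $\sum_{j\in B}(F_j-F_{j+r})$. For $r\ne0$, these pairs form a multigraph of maximum degree two. It splits into at most nine matchings of size at most $L/4$. The triangle inequality in $L^{20}(\rho\,dt)$ finishes the proof. ∎

The next lemma contains Proposition 3.4. Put $X(t)=\int_0^tu\otimes du$.

**Lemma B.3.**

*(a) $\|u(t)\|\le C/m$ for every $t$.*

*(b) $\|X(t)-X(s)\|\le CL^{1/4}/m^2$ whenever $|t-s|\le1/m$.*

*(c) For each $0<\zeta\le1$, the path $u$ is the sum of a path of total variation at most $C\zeta^{-1/2}$ and a path of supremum norm at most $C\zeta^{1/4}/m$.*

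*Proof.* In this proof, multiply both time and the values of $F$ by $m$. Time then runs over $[0,m]$, and $|u_j|\le C_0$. Fix a window $[s,s+1]$ and put $w(x)=1+|x-s|$.

*Counting large deviations.* Suppose that $|A|\ge L/2$, and that the functions $v_j$ of Lemma B.2 satisfy $|v_j|\le\delta w$ everywhere, with $\delta\le C_0$. Define

$$
K(x,a)=\#\{j\in A:|v_j(x)|\ge a\},\qquad M=\sup_x\frac{\|v(x)\|_2}{w(x)} .
$$

Each $v_j$ vanishes at $0$ and $m$, is bounded by $2C_0$, and has derivative at least $-2$. So deviations persist:

- If $v_j(x)\ge a$, then $v_j\ge a/2$ on $[x,x+a/4]\subseteq[0,m]$.
- If $v_j(x)\le-a$, then $v_j\le-a/2$ on $[x-a/4,x]\subseteq[0,m]$.

Apply Lemma B.2, centred at $x$, to each of these two sets of positions. Since $w(y)\le w(x)(1+|y-x|)$, we get $K(x,a)^{20}a^{21}\le C(Mw(x))^{20}$. Therefore

$$
\|v(x)\|_2^2=\int_0^{\delta w(x)}2aK(x,a)\,da\le CM\delta^{0.95}w(x)^2 .
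$$

It follows that $M\le C\delta^{0.95}$, and so

$$
K(x,a)\le C\delta^{0.95}w(x)\,a^{-1.05}. \tag{7}
$$

Let $R$ be the set of $j\in A$ with $|v_j(x)|>\delta w(x)/4$ for some $x$. By persistence, such a $j$ has $|v_j|\ge c\delta w$ on an interval of length $\delta w(x)/16$ adjacent to $x$. This length is at most $C_0/2$, so $w$ is comparable to $w(x)$ on the interval. Hence

$$
|R|\le C\int_0^m\frac{K(y,c\delta w(y))}{\delta w(y)}\,dy\le C\delta^{-1.1}\int_0^m w^{-1.05}\le C\delta^{-1.1}. \tag{8}
$$

Moreover, any $R'\subseteq A$ of size $O(\delta^{-1.1})$ satisfies, for $x$ in the window,

$$
\sum_{j\in R'}|v_j(x)|\le|R'|\delta^2+\int_{\delta^2}^\infty K(x,a)\,da\le C\delta^{0.85}. \tag{9}
$$

After removing $R$ and recentring, the remaining functions satisfy $|v_j|\le\delta w/2$.

*Iteration.* Start from $A_0=[L]$. Put $\delta_k=C_02^{-k}$ and $A_{k+1}=A_k\setminus R_k$, where $R_k$ is the set just constructed from $A_k$ and $\delta_k$.

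Stop at the last index $k_*$ for which the sum of the bounds (8) over $k<k_*$ is at most $L/2$. Then $2^{1.1k_*}$ is comparable to $L$. Set $R_{k_*}=A_{k_*}$.

Let $v^{(k)}$ be the centred vector on $A_k$, extended by zero, and let $v^{(k_*+1)}=0$. Then

$$
u=\sum_{k=0}^{k_*}y^{(k)},\qquad y^{(k)}=v^{(k)}-v^{(k+1)} .
$$

The vector $y^{(k)}$ equals $v^{(k)}$ on $R_k$. On $A_{k+1}$ it is the constant $-|A_{k+1}|^{-1}\sum_{j\in R_k}v_j^{(k)}$, and elsewhere it is zero. Each $F_j$ increases by at most $C$ on the window. Thus (8) and (9) give, on the window,

$$
\sup\|y^{(k)}\|\le C2^{-0.85k},\qquad\int\|dy^{(k)}\|\le C2^{1.1k}.
$$

Summing the first bound proves (a).

For (b), consider $\int y^{(k)}\otimes dy^{(l)}$ over a subinterval of the window. Its norm is at most $C2^{-0.85\max(k,l)+1.1\min(k,l)}$, directly if $k\ge l$ and after integration by parts otherwise. The sum over $k,l$ is at most $C2^{k_*/4}\le CL^{1/4}$.

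For (c), put the terms with $2^{1.1k}\le\zeta^{-1/2}$ in the first path and the others in the second. Do this separately on each of the $m$ unit windows. The jumps between windows are bounded by $C$. Undoing the scaling gives the stated bounds. ∎

### B.3 Proof of the Upper Bound in Proposition 3.3

We first show that fairness removes the low frequencies of $du$ and $dX$. Extend $u$ and $X$ by constants outside $[0,1]$, and write $\kappa_\nu(t)=\nu\kappa(\nu t)$.

**Lemma B.4.** *On $[0,1]$, we have $\|(\kappa_\nu*u)'\|+\|(\kappa_\nu*X)'\|\le C/m$.*

*Proof.* Take $q$ for $f=\kappa$. Its approximation error is $O(e^{-m/10})$, while $u$ and $X$ have variation $O(L)=O(m^2)$. It therefore suffices to prove

$$
\sum_j\Big|\int q\,du_j\Big|+\sum_{i,j}\Big|\int qu_i\,du_j\Big|\le C/m^2 .
$$

We have $|u_j|\,du_j=\frac12d(u_j|u_j|)$ and $|\rho'u_j|\le C\rho$. Integration by parts and Lemma B.3(a) give

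$$
\sum_j\int\rho|u_j|\,dF_j\le C\int\rho\|u\|\,dt\le C/m^2. \tag{10}
$$

Lemma B.3(a) also gives $|e_k(u_B)|\le(C/m)^k$.

For $B=[L]\setminus\{j\}$ we have $e_1(u_B)=-u_j$. Thus (5) yields

$$
|q^B(F)-q|\le C\rho\big(m|u_j|/L+L^{-2}\big).
$$

Integrate against $dF_j$, use (3), and sum over $j$. By (10), this gives $\sum_j|\int q\,du_j|\le C/(Lm)$.

Next let $i\ne j$ and $B=[L]\setminus\{i,j\}$. The polynomial $p=z_iq^B-(tq)^B$ vanishes on the diagonal, so $\int p(F)\,dF_j=0$.

For fixed $t$, apply (5) to $\psi(x)=(F_i(t)-x)q(x)$. Since $|\psi^{(k)}(t)|\le C(4\nu)^k\rho(t)/m$, we obtain

$$
|p(F)-qu_i|\le C\rho\Big(\frac{|u_i|+|u_j|}L+\frac1{mL^2}\Big).
$$

Integrate against $dF_j$ and sum, using (10). The terms with $i=j$ are also bounded by (10). Hence

$$
\sum_{i,j}\Big|\int qu_i\,dF_j\Big|\le C/m^2 .
$$

Since $du_j=dF_j-\frac1L\sum_ldF_l$, replacing $dF_j$ by $du_j$ at most doubles this bound. ∎

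**Poissonization.** Work in the Banach algebra of absolutely summable combinations of words in the letters $\star,\mathsf a_1,\dots,\mathsf a_L$, with concatenation and the $\ell^1$ norm. Identify $u$ with $\sum_ju_j\mathsf a_j$, so that $dX=u\,du$.

Put $\Lambda=L(\star-1)$ and $E_t=e^{t\Lambda}$. For $t\ge0$ the coefficients of $E_t$ are Poisson probabilities, so $\|E_t\|=1$. For $I=[s,t]$, define

$$
Z_I=\sum_{k\ge0}\int_{s<x_1<\dots<x_k<t}E_{x_1-s}\,du(x_1)\,E_{x_2-x_1}\cdots du(x_k)\,E_{t-x_k},\qquad D_I=Z_I-E_{|I|}.
$$

These elements multiply over adjacent intervals, and $\partial_sZ_{[s,t]}=-(\Lambda+u'(s))Z_{[s,t]}$ almost everywhere.

**Lemma B.5.** $\mathrm{TV}(P_F,U)\le\|D_{[0,1]}\|$.

*Proof.* For $S\subseteq[L]$, take one point labelled $\mathsf a_j$ with signed law $du_j$ for each $j\in S$. Add $n$ independent uniform points labelled $\star$. Let $\omega_{S,n}$ be the signed law of the sorted word.

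Deleting a uniformly chosen star maps $\omega_{S,n+1}$ to $\omega_{S,n}$. So $\|\omega_{S,n}\|$ is nondecreasing in $n$.

Expand $\prod_j(dt_j+du_j)$. The term indexed by $S$ contributes to $P_F$ the image of $\omega_{S,L-|S|}$ under a uniform labelling of the stars by $[L]\setminus S$. Therefore

$$
2\,\mathrm{TV}(P_F,U)\le\sum_{S\ne\varnothing}\|\omega_{S,L}\|.
$$

Now restrict $D_{[0,1]}$ to words consisting of $n$ stars and each letter of a nonempty $S$ exactly once. The result is $\Pr(\mathrm{Poi}(L)=n)\,\omega_{S,n}$. Sum over $S$ and over $n\ge L$, and use $\Pr(\mathrm{Poi}(L)\ge L)\ge1/2$. ∎

**The main term.** Put $\eta=L/m^2$ and $Y=u+X$. Split $D_I=G_I+R_I$, where

$$
G_I=\int_s^tE_{x-s}\,dY(x)\,E_{t-x}.
$$

**Lemma B.6.** *Every interval satisfies $\|G_I\|\le C\eta$. If $[0,1]$ is partitioned into intervals of length $\eta\zeta^2\ge1/(2L)$, where $\zeta\le1$, then*

$$
\max_I\|G_I\|\le C\eta\zeta,\qquad\sum_I\|G_I\|^2\le C\eta\zeta^{1/4}.
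$$

*Proof.* Let $b_{r,n}(x)=\binom nrx^r(1-x)^{n-r}$, rescaled to $I$ when integrated there. Expanding the exponentials gives

$$
\|G_I\|\le\mathbb E_{n\sim\mathrm{Poi}(L|I|)}\sum_{r=0}^n\Big\|\int_Ib_{r,n}\,dY\Big\|. \tag{11}
$$

Since $\sum_rb_{r,n}=1$, a summand $V$ of $Y$ contributes at most its variation on $I$.

Write $d=1+\min(r,n-r)$. The function $b_{r,n}$ is unimodal, with maximum $O(d^{-1/2})$ by Stirling's formula. So we also have

$$
\Big\|\int_Ib_{r,n}\,dV\Big\|\le Cd^{-1/2}\sup\|V\|. \tag{12}
$$

Lemma B.3(b) gives $\|X-\kappa_\nu*X\|\le CL^{1/4}/m^2$. By Lemma B.4, $\kappa_\nu*X$ has variation at most $C/m$ on $[0,1]$. Since $X(0)=0$, it follows that $\sup\|Y\|\le C/m$.

*Short intervals.* By (11) and (12), $\|G_I\|\le C\sqrt{L|I|}/m=C\eta\zeta$.

Since $\zeta\ge(2L)^{-1/2}$, we have $L^{1/4}/m\le C\zeta^{1/4}$. The bounds on $X$ above therefore extend Lemma B.3(c) from $u$ to $Y$. Use the variation bound on one part and (12) on the other:

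$$
\sum_I\|G_I\|\le C\zeta^{-1/2}+\frac{C\eta\zeta\cdot\zeta^{1/4}}{\eta\zeta^2}\le C\zeta^{-3/4}.
$$

Multiplying by the maximum proves the bound on the sum of squares.

*Arbitrary intervals.* By Lemma B.4, $\kappa_\nu*Y$ contributes at most $C/m\le C\eta$ to (11).

Put $J(x)=x_+-\int\kappa(y)(x-y)_+\,dy$. This function decays rapidly, because $\kappa$ is even with integral one, and $J''=\delta_0-\kappa$. Hence $H=\nu^{-1}J(\nu\,\cdot)*Y$ satisfies

$$
H''=Y-\kappa_\nu*Y,\qquad\|H''\|\le C/m,\qquad\|H\|\le C/m^3 .
$$

For $3\le r\le n-3$, write $b_{r,n}'''=\binom nrx^{r-3}(1-x)^{n-r-3}P(x)$, where $P$ is cubic and $P'''=-6(n)_3$. Three integrations by parts give $\int_0^1b_{r,n}'''P=6(n)_3/(n+1)$. By Cauchy–Schwarz,

$$
\Big(\int_0^1|b_{r,n}'''|\Big)^2\le\frac{6(n)_3}{n+1}\cdot\frac{(n)_5}{(r)_3(n-r)_3}\le\frac{Cn^4}{d^3}.
$$

For these $r$, integrate by parts three times on $I$. The boundary terms vanish. Combining the result with (12),

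$$
\Big\|\int_Ib_{r,n}\,dH''\Big\|\le\frac Cm\min\Big\{d^{-1/2},\ \Big(\frac n{m|I|}\Big)^2d^{-3/2}\Big\}.
$$

The at most six other values of $r$ contribute $O(1/m)$. The sum over $r$ is thus at most $\frac Cm\big(1+\frac n{m|I|}\big)$. Its Poisson expectation is at most $C\eta$. ∎

**The remainder.** First let $|I|\le1/L$, and put $d\Omega=u\,du+(u\Lambda-\Lambda u)\,dx$. Differentiating $E_{x-s}(1+u(x))Z_{[x,t]}$ in $x$ and integrating over $I$ gives

$$
D_I=E_{t-s}u(t)-u(s)Z_I+\int_s^tE_{x-s}\,d\Omega(x)\,Z_{[x,t]}. \tag{13}
$$

Here $\|Z_{[x,t]}\|\le e^2$ and $\int_I\|d\Omega\|\le C/m$. So $\|D\|\le C/m$ on every subinterval of $I$.

Replacing each $Z$ in (13) by the corresponding $E$ therefore costs $O(m^{-2})$. The resulting expression equals $G_I$, as one sees by differentiating $E_{x-s}u(x)E_{t-x}$. Thus

$$
\|R_I\|\le C/m^2\qquad\text{when }|I|\le1/L. \tag{14}
$$

Now subdivide $[0,1]$ dyadically, down to the level $k_0$ with $2^{-k_0}\in(\frac1{2L},\frac1L]$. Over the intervals at level $k$, define

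$$
\gamma_k=\max_I\|G_I\|,\qquad g_k=\sum_I\|G_I\|^2,\qquad\Theta_k=\sum_I\log(1+\|R_I\|).
$$

Lemma B.6 covers the levels with $2^{-k}\le\eta$, and gives $g_k\le C\eta^22^k$ at the other levels. Summing geometric series,

$$
\sum_kg_k\le C\eta,\qquad\sum_k\gamma_k\le C\eta\log(e/\eta)\le C .
$$

Suppose that $I$ has halves $I_1,I_2$ at level $k$, and write $E=E_{2^{-k}}$. Since $Z_I=Z_{I_1}Z_{I_2}$ and $G_I=G_{I_1}E+EG_{I_2}$,

$$
R_I=R_{I_1}E+ER_{I_2}+D_{I_1}D_{I_2}.
$$

Consequently,

$$
1+\|R_I\|\le\big(1+\|G_{I_1}\|\|G_{I_2}\|\big)\prod_{i=1}^2\big(1+(1+\gamma_k)\|R_{I_i}\|\big).
$$

Take logarithms and use $1+(1+\gamma)x\le(1+x)^{1+\gamma}$. This gives

$$
\Theta_{k-1}\le(1+\gamma_k)\Theta_k+g_k .
$$

By (14), $\Theta_{k_0}\le C\eta$. Hence $\Theta_0\le C\eta$, and since $\eta\le1$ we get $\|R_{[0,1]}\|\le C\eta$. Lemmas B.5 and B.6 now give $\mathrm{TV}(P_F,U)\le CL/m^2$. ∎

### B.4 Proof of the Lower Bound in Proposition 3.3

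We use the notation of Section 4 and put $n=L-2$.

**Properties of the bumps.** The first two primitives of $\phi$ have compact support. The first is $\Phi=\beta*(\mathbf 1_{[0,1]}-\mathbf 1_{[1,2]})$. For $z\in[\frac14,\frac34]$, the functions $\phi$ and $\phi(\cdot-z)$ have disjoint supports, and

$$
\int\Phi(x)\Phi(x-z)\,dx=2-3z,\qquad\int\Phi(x)\phi(x-z)\,dx=3. \tag{15}
$$

For the sums of bumps in Section 4, let $u^{[1]}$ and $u^{[2]}$ be the successive primitives from $0$. They vanish at the cell boundaries, and $|u^{[r]}|\le C\lambda h^{r+1}$. Define

$$
\mathcal I_g(u,v)=\iint_{x<y}g(y-x)u'(x)v'(y)\,dx\,dy .
$$

For $g(y)=(1-y)^n$, repeated integration by parts gives

$$
\mathcal I_g(u,v)=-\int v\,\big(u'-nu+(n)_2u^{[1]}-(n)_3u^{[2]}\big)+O(\lambda^2n^4h^5). \tag{16}
$$

Indeed, the remainder is $\int v^{[1]}(y)\,\frac d{dy}\big[\int_0^yg^{(4)}(y-x)u^{[2]}(x)\,dx\big]dy$. The derivative in it is at most $2n^4\sup|u^{[2]}|$ in absolute value.

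**Fairness.** In Algorithm 1 we have $|a_k|\le1$, and $a_k=(-1)^k$ for $m\le k<N-m$. The factor $(1-z)^m$ makes $(a_k)$ orthogonal to polynomials of degree less than $m$. The same then holds for $u_1$ and $u_2$.

Expand $W_F(S,\ell)$ for $|S|<m$. Terms involving both $u_1$ and $u_2$ vanish because the supports are disjoint. Terms involving just one vanish by orthogonality, after integration by parts if needed. So $F$ is $m$-fair.

**A test statistic.** Let $V$ be the number of masking times strictly between $T_1$ and $T_2$. For a function $\tau$ with $|\tau|\le1$,

$$
\mathbb E\big[\mathbf 1\{T_1<T_2\}\,\tau(V/n)\big]=\iint_{x<y}g(y-x)\,dF_1(x)\,dF_2(y),
$$

where $g(y)=\mathbb E\,\tau(\mathrm{Bin}(n,y)/n)$. The alternating sum of this expectation over the four choices of signs is $4\mathcal I_g(u_1,u_2)$. Hence some choice satisfies

$$
\mathrm{TV}(P_F,U)\ge\tfrac12|\mathcal I_g(u_1,u_2)| .
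$$

*The case $m=L$.* Take $\tau=\mathbf 1_{\{0\}}$, so that $g(y)=(1-y)^n$. By (15) and (16),

$$
\mathcal I_g(u_1,u_2)=-3(n)_2\lambda^2h^4\sum_ka_k^2+O(n^3h^4).
$$

For $N\ge4L$, its magnitude is at least $n^2h^4(cN-Cn)$. This is at least $c/L$ when $N$ is a large enough constant multiple of $L$.

*The case $\sqrt L\le m\le c_1L$,* where $c_1$ is a small constant. Let $p_1,p_2$ be the $8h$-periodic functions obtained from $u_1',u_2'$ by setting $a_k=(-1)^k$ for all integers $k$. Put

$$
\Gamma(y)=\int_0^1p_1(x)p_2(x+y)\,dx,\qquad\widetilde\Gamma(y)=\int_0^{1-y}u_1'(x)u_2'(x+y)\,dx .
$$

Both are bounded by one, $|\Gamma-\widetilde\Gamma|\le C(m/N+y)$, and $\mathcal I_g(u_1,u_2)=\int_0^1g\widetilde\Gamma$. Moreover, $\Gamma(hz)$ is a fixed smooth $8$-periodic function of $z$, and it is positive at $z=1/2$.

Set $\Delta=c_2n/N^2$ and $\tau(y)=\Gamma(y)(1-y/\Delta)_+$. Provided that $\Delta\ge16h$, we have $\int\tau\Gamma\ge c\Delta$, and $\tau$ is $CN$-Lipschitz.

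For $y\le2\Delta$, the binomial variance gives $|g(y)-\tau(y)|\le CN\sqrt{y/n}$. For $y>2\Delta$, Chernoff's bound gives $|g(y)-\tau(y)|\le e^{-ny/8}$. Since $\Delta\le c_2$,

$$
\mathcal I_g(u_1,u_2)\ge\Delta\big(c-Cm/N-C\sqrt{c_2}\big)-8/n .
$$

Choose $N/m$ large, then $c_2$ small, and finally $c_1$ small. The last choice ensures that $\Delta\ge16h$ and makes $8/n$ a small fraction of $\Delta$. This gives $\mathcal I_g(u_1,u_2)\ge cL/m^2$.

The supremum in Proposition 3.3 is nonincreasing in $m$. The first case therefore covers $m>c_1L$ and all bounded $L$. For large $L$ and $m<\sqrt L$, apply the second case with $\lceil\sqrt L\rceil$ in place of $m$. ∎

### B.5 Proof of Proposition 3.2

We may assume that $\varepsilon^4L$ exceeds a large constant, since otherwise the bound is vacuous for small $c$. Let $N$ be a large constant multiple of $L$.

**Equal losses.** The bumps in (2) have disjoint supports. So $W_{F^\pm}(S,\ell)-1/(|S|+1)$ is a sum of one contribution from each bump. For a bump of fixed shape, that contribution is a polynomial of degree at most $L-1$ in its location. The losses therefore agree if

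$$
\sum_k(4k+\xi_k/4)^r=\sum_k(4k-\xi_k/4)^r\qquad\text{for }1\le r\le L-1. \tag{17}
$$

Let $P$ range over the unit sphere in the $L$-dimensional space of polynomials of degree less than $L$. Define $\xi_k(P)$ by clipping $MP(k)$ to $[-1,1]$.

Each $P$ has fewer than $L$ zeros. By compactness, we can choose $M$ so large that $\sum_k\xi_k(P)^2\ge N-L$ for every $P$.

The differences between the two sides of (17) form a continuous odd map $S^{L-1}\to\mathbb R^{L-1}$. By the Borsuk–Ulam theorem, it has a zero. Use the corresponding $\xi$.

**Different orders.** Consider the statistic

$$
\Sigma=\sum_{r=1}^{L-1}\chi_{\pi(r)}\chi_{\pi(r+1)} .
$$

Write $u$ for either $u^+$ or $u^-$. For $x<y$, put $z=y-x$ and $\delta=u(y)-u(x)$. Summing over the possible adjacent pairs gives

$$
\mathbb E\Sigma=\sum_{i\ne j}\iint_{x<y}(\chi_i+u'(x))(\chi_j+u'(y))\prod_{l\ne i,j}(1-z-\chi_l\delta)\,dx\,dy .
$$

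We have $|\delta|\le z/2$, and each factor of the product lies in $[0,1-z/2]$. All but at most three factors can be matched in pairs of opposite signs, and each pair has product $(1-z)^2-\delta^2$. By telescoping, the product differs from $(1-z)^n$ by at most

$$
(3z+nz^2)(1-z/2)^{n-2},
$$

whose integral is $O(L^{-2})$. Also,

$$
\sum_{i\ne j}(\chi_i+u'(x))(\chi_j+u'(y))=L^2u'(x)u'(y)+O(L).
$$

Thus $\mathbb E\Sigma=L^2\mathcal I_g(u,u)+O(1)$ with $g(z)=(1-z)^n$. By (16),

$$
\mathcal I_g(u,u)=n\int u^2-(n)_3\int(u^{[1]})^2+O(\lambda^2n^4h^5).
$$

The first integral is the same for $u^+$ and $u^-$. By (15), the second is smaller for $u^+$ by exactly $3\lambda^2h^5\sum_k\xi_k^2$. When $N/L$ is a large enough constant, this difference dominates the error term, and

$$
\mathbb E_{F^+}\Sigma-\mathbb E_{F^-}\Sigma\ge c\varepsilon^2L .
$$

Changing one masking time changes $\Sigma$ by at most $6$. McDiarmid's inequality therefore bounds the probability of a one-sided deviation of size $a$ by $e^{-a^2/(18L)}$. Thresholding $\Sigma$ at the midpoint of its two means gives

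$$
\mathrm{TV}(P_{F^+},P_{F^-})\ge1-2e^{-c\varepsilon^4L}. \qquad ∎
$$
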